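\documentclass[conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Timely Updating over a Lossy Link: An Arithmetic Law for Rate, State Information and Battery Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The timing of status updates can carry a message and can reveal or hide the energy arrivals of the transmitter. We study what this costs in age of information on a slotted link with Bernoulli($q$) energy arrivals, independent erasures and no feedback. In contrast to the noiseless link, no positive rate is possible at the minimum average age. Near that minimum, the trade-off is governed by the continued fraction of $q$. For an infinite battery, we bound the sum $\rho$ of the message and state amplification rates from both sides by an explicit staircase, and the bounds meet as the erasure probability vanishes. For a battery of size $B$ and irrational non-Liouville $q$, we find the logarithm of the least excess age up to a factor $1+o(1)$. As $\rho\to0$ and $B\to\infty$, the least excess age is $\exp(-\Theta(\min\{1/\rho,B^{1/3}\}))$ if $q$ is badly approximable, and the exponents $1$ and $1/3$ hold for almost every $q$. For rational $q$, it is at least of order $\rho/\ln(1/\rho)+1/B$.
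\end{abstract}

\section{Introduction}

A sensor that sends status updates is judged by their freshness, usually through the age of information (AoI). The instants at which it transmits are also a signal. They can encode a message, and they tell the receiver about the energy that the sensor has harvested. Conveying information requires irregular timing, and so does operating from a finite battery, whereas freshness is best served by regular timing. The basic question is how much age must be given up for a given information rate and a given battery.

In this paper, we answer this question near the minimum age for a slotted link that erases each update with probability $\eps$ and provides no feedback. Erasures change the nature of the problem. On a noiseless link, the average AoI depends only on the lengths of the intervals between updates, so their order is free to carry information. With erasures, the sum of any $j$ consecutive intervals enters the age with weight proportional to $\eps^{j-1}$. A tolerance of about $\eps^J$ in age therefore forces the schedule to be regular over $J$ updates. The freedom that remains is set by the two fractions with numerator at most $J$ that most tightly enclose the harvesting rate $q$.

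State amplification and masking were introduced in \cite{kim,merhav} and applied to the binary energy harvesting channel in \cite{itw}. The capacity of that channel with a unit battery is studied in \cite{unit,shemuel}, and its age-rate trade-off in \cite{baknina}. Age minimization with erasures and no feedback is treated in continuous time in \cite{feng} for an infinite battery and in \cite{arafa} for a unit battery. Finite batteries on a lossless link are treated in \cite{bacinoglu}. The closest work is that of Ozel, Yener and Ulukus \cite{source}, who formulate the three-way trade-off among age, rate and state information. They consider a noiseless link with zero or infinite battery, and leave finite batteries open.

We obtain three main results. Theorem~\ref{thm:inf} gives non-asymptotic bounds on the message and amplification rates with an infinite battery, and these yield an exact staircase as $\eps\to0$. Theorems~\ref{thm:low} and~\ref{thm:up} give the exact logarithmic order of the age lost to a large finite battery, for fixed $\eps$ and irrational non-Liouville $q$. Theorem~\ref{thm:joint} combines these into a joint law for small rates and large batteries. For fixed $\eps$, a factor $1-\eps$ remains between our two bounds on the rate.

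Several ingredients are classical. Evenly spaced binary sequences minimize convex costs at a given density \cite{hajek}. They are also the ground states of lattice gases with convex repulsion, where the Farey hierarchy and mixtures of neighboring periodic patterns are familiar \cite{hubbard,bak}. We use save-and-transmit from \cite{ozel}, block Markov amplification from \cite{itw,source}, and the idea of a battery-dependent drift as in \cite{koksal}. To our knowledge, the resulting laws for rate and battery size are new.

\section{System Model}

The energy arrivals $E_t$ are i.i.d.\ Bernoulli($q$) with $0<q<1$. The input $X_t=1$ sends an update and spends one unit of energy, while $X_t=0$ is free. The battery has size $B\le\infty$. Its level starts at $S_1=0$ and obeys
\begin{align}
X_t\le S_t+E_t,\quad S_{t+1}=\min\{S_t+E_t-X_t,B\}.
\end{align}
The receiver observes $Y_t=X_tZ_t$, where the $Z_t$ are i.i.d.\ Bernoulli($1-\eps$), independent of the arrivals and the transmitter, and $0<\eps<1$. The input $X_t$ is a function of a uniform message $W$, of $E^t$ and of private randomness. There is no feedback. A rate $R$ is achieved by a sequence of codes of length $n\to\infty$ with at least $e^{nR}$ messages and vanishing error probability. Rates are in nats, and $H_b$ is the binary entropy function.

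The age $A(t)$ is the time since the last received update, with $A(0)=0$. Let $N_k(t)=X_{t-k+1}+\dots+X_t$. Since $A(t)\ge k$ exactly when the last $k$ outputs are zero,
\begin{align}\label{age}
\E[A(t)\,|\,X^n]=\sum_{k=1}^{t}\eps^{N_k(t)}.
\end{align}
The average AoI is $A_a=\limsup_n\frac1n\sum_{t\le n}\E[A(t)]$.

\emph{State amplification:} The codes achieve $\Delta_a\ge0$ if $\liminf_n\frac1nI(E^n;Y^n)\ge\Delta_a$.

\emph{State masking:} The codes achieve $\Delta_m$ if $\limsup_n\frac1nI(E^n;Y^n)\le\Delta_m$.

With $m_k=\lfloor kq\rfloor$, define
\begin{align}
A^*=\sum_{k\ge1}\eps^{m_k}\big[1-(1-\eps)(kq-m_k)\big].
\end{align}
We will see that $A^*$ is the infimum of $A_a$ when $B=\infty$. We call $A_a-A^*$ the \emph{excess age}. Its infimum over codes that achieve $(R,\Delta_a)$ with battery size $B$ is denoted by $\delta^*(R,\Delta_a,B)$.

\section{Infinite Battery Case: $B=\infty$}

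\subsection{Minimum AoI}

We first write the excess age as a sum of nonnegative terms. Let $\gamma=(1-\eps)\sum_kk\eps^{m_k}$ and
\begin{align}\label{g}
g_k(N)=(1-\eps)^2\Big[&\sum_{1\le j\le m_k}\eps^{j-1}(j-N)^+\nonumber\\
&+\sum_{j>m_k}\eps^{j-1}(N-j)^+\Big].
\end{align}

\begin{Lemma}\label{lem:id}
For every input sequence,
\begin{align}
\sum_{t=1}^n\E[A(t)|X^n]={}&nA^*+\gamma\Big(nq-\sum_{t=1}^nX_t\Big)\nonumber\\
&+\sum_{t=1}^n\sum_{k=1}^tg_k(N_k(t))+O(1),
\end{align}
where the $O(1)$ term is bounded in terms of $q$ and $\eps$ only.
\end{Lemma}

\begin{Proof}
For integers $N\ge0$,
\begin{align}\label{hinge}
\eps^N=\eps^{m_k}[1-(1-\eps)(N-m_k)]+g_k(N).
\end{align}
Indeed, the two sides agree at $m_k$ and $m_k+1$, and both have second difference $(1-\eps)^2\eps^{j-1}$ at each $j\ge1$. Substitute (\ref{hinge}) into (\ref{age}). For each $k$, the number of $t\in[k,n]$ is within $k$ of $n$, and $\sum_{t=k}^nN_k(t)$ is within $k^2$ of $k\sum_tX_t$. The total error is $O(\sum_kk^2\eps^{m_k})=O(1)$.
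\end{Proof}

Energy causality gives $\lambda:=\frac1n\sum_t\E[X_t]\le q$, so $A_a\ge A^*$ for every code and every $B$.

\subsection{Farey Neighbors and Accumulator Policies}

Fix an integer $J\ge1$, called the \emph{order}. Among positive fractions with numerator at most $J$, let
\begin{align}
q_J^-=\frac ab\le q<\frac cd=q_J^+
\end{align}
be the two closest to $q$ on either side, in lowest terms. Their reciprocals are consecutive Farey fractions, so $bc-ad=1$ and $a+c>J$ \cite[Ch.~III]{hardy}. It follows that positive integers with $a/b<j/k<c/d$ satisfy
\begin{align}\label{cone}
(j,k)=u(a,b)+v(c,d),
\end{align}
where $u=kc-jd\ge1$ and $v=jb-ka\ge1$. Define
\begin{align}
s_J^-&=q-q_J^-, & x&=bq-a=bs_J^-,\nonumber\\
s_J^+&=q_J^+-q, & y&=c-dq=ds_J^+.
\end{align}
The staircase of our results is
\begin{align}
h_J=\Phi(x,y):=(x+y)H_b\Big(\frac{x}{x+y}\Big).
\end{align}

The function $\Phi$ is symmetric, homogeneous, concave and nondecreasing, and it vanishes on the axes. Hence it is subadditive in each argument. For $J=1$ we have $x<q$ and $y\le1-q$. When $J$ increases by one, $(x,y)$ is unchanged or becomes $(x-y,y)$ or $(x,y-x)$, which is the continued fraction algorithm. Thus $h_J$ is nonincreasing and at most $\Phi(q,1-q)=H_b(q)$. The identity $dx+by=1$ gives $\min\{x,y\}\le1/J$, so $h_J\to0$.

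A small excess age forces most windows of lengths $b$ and $d$ to respect the two fractions.

\begin{Lemma}\label{lem:viol}
Consider codes with excess age at most $\delta$ and any $B$. Let $T$ be uniform on $\{\max(b,d),\dots,n\}$, and put $\nu_J=\delta\eps^{1-J}/(1-\eps)^2$. As $n\to\infty$,
\begin{align}
\E(a-N_b(T))^++\E(N_d(T)-c)^+&+d(q-\lambda)\nonumber\\
&\le\nu_J+o(1).
\end{align}
\end{Lemma}

\begin{Proof}
We have $a\le m_b$, $m_d<c$ and $a,c\le J$. In Lemma~\ref{lem:id}, keep only the term $j=a$ of $g_b$ and the term $j=c$ of $g_d$, and use $\gamma\ge(1-\eps)d\eps^{J-1}$.
\end{Proof}

In the other direction, we generate updates by an \emph{accumulator}. Given a phase $\phi$ and rates $r_t\in[0,1]$, it outputs
\begin{align}
X_t=\Big\lfloor\phi+\sum_{i\le t}r_i\Big\rfloor-\Big\lfloor\phi+\sum_{i<t}r_i\Big\rfloor.
\end{align}
If all rates in a window of length $k$ lie in $[q_J^-,q_J^+]$, then
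\begin{align}\label{bal}
\lfloor ka/b\rfloor\le N_k(t)\le\lceil kc/d\rceil.
\end{align}
The rates can vary arbitrarily within this interval at little cost.

\begin{Lemma}\label{lem:acc}
There are numbers $\bar g_{k,J}\ge0$ with $\sum_k\bar g_{k,J}\le\eps^J/(1-\eps)^2$ such that (\ref{bal}) implies $g_k(N_k(t))\le\bar g_{k,J}$.
\end{Lemma}

\begin{Proof}
Write $N=N_k(t)$. If $N<j\le m_k$, then $ka/b<j\le kq$. So (\ref{cone}) applies, and $j-N\le\lceil v/b\rceil\le uv$. If $m_k<j<N$, then $kq<j<kc/d$. So (\ref{cone}) applies again, and $N-j\le\lceil u/d\rceil\le uv$. We may therefore let $\bar g_{k,J}$ be the sum of $(1-\eps)^2uv\,\eps^{ua+vc-1}$ over $u,v\ge1$ with $ub+vd=k$. Then
\begin{align}
\sum_k\bar g_{k,J}=\frac{(1-\eps)^2\eps^{a+c-1}}{(1-\eps^a)^2(1-\eps^c)^2}\le\frac{\eps^J}{(1-\eps)^2}.
\end{align}
\end{Proof}

We next turn this freedom into information. A \emph{slow run} is $b$ slots at rate $a/b$, and a \emph{fast run} is $d$ slots at rate $c/d$. Suppose $s_J^->0$. For an integer $L\ge1/s_J^-$, set
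\begin{align}
P=\lceil qL\rceil-1,\quad\alpha=Lc-Pd,\quad\beta=Pb-La.
\end{align}
Then $\alpha\ge Ly$ and $\beta\ge Lx(1-1/(Ls_J^-))\ge0$. A \emph{message block} consists of $\alpha$ slow runs and $\beta$ fast runs in any arrangement. It lasts $L$ slots and contains exactly $P$ updates.

\begin{Lemma}\label{lem:block}
Let $J>q/(1-q)$. For any phase, a uniformly random arrangement $O$ satisfies $I(O;Y^L)\ge I_0$, where
\begin{align}\label{I0}
I_0=(1-\eps)\Big[\Big(1-\frac1{Ls_J^-}\Big)Lh_J-\ln(L+1)\Big].
\end{align}
\end{Lemma}

\begin{Proof}
A run leaves the phase unchanged modulo $1$, so each type of run always produces the same word. The two words have different densities and hence do not commute. Concatenations of two non-commuting words factor uniquely \cite[Ch.~1]{lothaire}. Therefore $X^L$ determines $O$, and
\begin{align}
H(X^L)=\ln\tbinom{\alpha+\beta}{\alpha}\ge\Phi(\alpha,\beta)-\ln(L+1).
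\end{align}
It remains to prove $I(X^L;Y^L)\ge(1-\eps)H(X^L)$.

Imagine that the block is preceded by slow runs, so that all windows are defined. Put $\mu_k=\lfloor ka/b\rfloor$. By (\ref{cone}) and (\ref{bal}), every window of length $k<b+d$ contains $\mu_k$ or $\mu_k+1$ updates. Fix a past $X^{t-1}$ that allows both values of $X_t$. Then $t<L$, because the total is $P$. Also, the $k-1$ slots before $t$ contain exactly $\mu_k$ updates for each $1\le k<b+d$. The windows ending at $t+1$ now give, for $2\le k<b+d$,
\begin{align}\label{pair}
\mu_{k-1}+X_t+X_{t+1}\in\{\mu_k,\mu_k+1\}.
\end{align}
The assumption on $J$ means that $c/d<1$, so $b,d\ge2$. We have $\mu_b=a$ and $\mu_{b-1}=a-1$. From $da/b=c-1/b$ and $a+1\le b$, we have $\mu_d=\mu_{d-1}=c-1$. Taking $k=b$ and $k=d$ in (\ref{pair}) gives $X_t+X_{t+1}=1$.

Given such a past, $(Y_t,Y_{t+1})$ reveals $X_t$ with probability $1-\eps$ and equals $(0,0)$ otherwise. Hence $I(X_t;Y^L|X^{t-1})\ge(1-\eps)H(X_t|X^{t-1})$. Summing over $t$ completes the proof.
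\end{Proof}

\subsection{State Amplification and Masking near the Minimum AoI}

\begin{Theorem}\label{thm:inf}
Let $0<q<1$ and $J\ge1$.

(a) For any $B\le\infty$, codes with excess age at most $\delta$ satisfy
\begin{align}\label{conv}
R+\Delta_a\le h_J+4\Phi(\nu_J,1),\quad\nu_J=\frac{\delta\,\eps^{1-J}}{(1-\eps)^2}.
\end{align}

(b) Let $B=\infty$, $J>q/(1-q)$ and $\delta>\eps^J/(1-\eps)^2$. Every pair with $R+\Delta_a<(1-\eps)h_J$ is achievable with excess age at most $\delta$. So is every $R<(1-\eps)h_J$ together with $\Delta_m=0$.
\end{Theorem}

\begin{Proof}
(a) Since $W$ and $E^n$ are independent,
\begin{align}
I(W;Y^n)+I(E^n;Y^n)\le I(W,E^n;Y^n)\le H(X^n).
\end{align}
By Fano's inequality, it suffices to bound $H(X^n)/n$. Write $\nu=\nu_J$. If $\nu>q$, the bound $H_b(\lambda)\le\Phi(q,1)$ already gives (\ref{conv}), so assume $\nu\le q$.

Let $\xi_t=N_b(t)-a$ and $\zeta_t=c-N_d(t)$. The input $X_t$ cancels in $\xi_t+\zeta_t$, so this sum is a function of $X^{t-1}$. Given $X^{t-1}$, the value $\xi_t$ determines $X_t$. With $\xi=\xi_T$ and $\zeta=\zeta_T$, we get
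\begin{align}
\tfrac1nH(X^n)\le H(\xi\,|\,\xi+\zeta)+o(1).
\end{align}
Splitting into positive and negative parts,
\begin{align}
H(\xi|\xi+\zeta)\le H(\xi^-)+H(\zeta^-)+H(\xi^+|\xi^++\zeta^+).
\end{align}

For nonnegative integer variables $U,V$, the geometric law gives $H(U)\le\Phi(\E U,1)$. Moreover, $\sum_{u+v=s}p^u(1-p)^v\le1$ for all $s$ and $0<p<1$. Hence $H(U|U+V)\le-\E[U]\ln p-\E[V]\ln(1-p)$, whose infimum over $p$ is $\Phi(\E U,\E V)$.

Up to $o(1)$, we have $\E\xi=b\lambda-a\le x$ and $\E\zeta=y+d(q-\lambda)$. Lemma~\ref{lem:viol} then bounds $\E\xi^-$ and $\E\zeta^-$ by $\nu$, $\E\xi^+$ by $x+\nu$, and $\E\zeta^+$ by $y+\nu$. Thus
\begin{align}
R+\Delta_a\le\Phi(x+\nu,y+\nu)+2\Phi(\nu,1).
\end{align}
By subadditivity, the first term is at most $h_J+\Phi(x,\nu)+\Phi(\nu,y+\nu)$. Since $x\le1$ and $y+\nu\le1$, (\ref{conv}) follows.

(b) We may assume $h_J>0$. Choose $L$ so large that $I_0/L>R+\Delta_a$ and $\gamma/L+\eps^J/(1-\eps)^2<\delta$. The transmitter is silent for $n_0=\lceil n^{1/4}\rceil$ slots and then sends message blocks. In $t$ slots these spend at most $tP/L+L$ units, and $P/L<q$. Let $F$ be the event that the cumulative arrivals ever fall below this envelope. Hoeffding's inequality gives $\Prob[F]\le e^{-\Omega(n_0)}$. On $F$, infeasible updates are skipped.

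The event $F$ adds at most $n^2\Prob[F]$ to the expected cumulative age, and the silence adds $O(n_0^2)=o(n)$. By Lemmas~\ref{lem:id} and~\ref{lem:acc}, the excess age is at most $\gamma(q-P/L)+\eps^J/(1-\eps)^2<\delta$.

The blocks form a memoryless channel from arrangements to outputs. Group them into $f$ equal frames, each with an independent random codebook. By Lemma~\ref{lem:block}, a payload of rate below $I_0/L$ is decoded with vanishing error probability. Averaged over the codebooks, this holds for any distribution of the payload.

For amplification, take $\Delta'$ slightly above $\Delta_a$. Each frame carries its share of $W$. Each frame after the first also carries a source code for the initial fraction $\Delta'/H_b(q)<1$ of the arrivals of the preceding frame. The receiver recovers these arrivals with probability tending to one. Fano's inequality gives $I(E^n;Y^n)\ge(1-1/f)n\Delta'-o(n)$, which suffices for large $f$.

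For masking, send $W$ alone. Given $F^c$, the output is independent of $E^n$. Hence $I(E^n;Y^n)\le H_b(\Prob[F])+n\Prob[F]\to0$.
\end{Proof}

The same silent phase makes a constant rate $r<q$ feasible. By Lemma~\ref{lem:id} with $r$ in place of $q$, its average AoI is $A^*$ evaluated at $r$. Since $A^*$ is continuous in $q$, it is the infimum of $A_a$, as claimed.

\begin{Corollary}\label{cor:stair}
(a) For every $q,\eps\in(0,1)$, codes with $A_a=A^*$ have $R=\Delta_a=0$.

(b) Let $B=\infty$, and let $\tau>0$ be a non-integer with $\lceil\tau\rceil>q/(1-q)$. As $\eps\to0$, the $(R,\Delta_a)$ region at excess age $\eps^\tau$ converges to the triangle $R+\Delta_a\le h_{\lceil\tau\rceil}$.
\end{Corollary}

\begin{Proof}
For (a), set $\delta=0$ in (\ref{conv}) and let $J\to\infty$. For (b), apply both parts of Theorem~\ref{thm:inf} with $J=\lceil\tau\rceil$. Then $\nu_J\to0$, and eventually $\eps^\tau>\eps^J/(1-\eps)^2$.
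\end{Proof}

The top step is $h_1=qH_b(\lceil1/q\rceil-1/q)$. This is the noiseless capacity of \cite[Theorem~1]{source} at the minimum average AoI. The later steps have no counterpart on the noiseless link.

\section{Finite Battery Case: $B<\infty$}

A finite battery must be steered away from its two ends. By Lemma~\ref{lem:acc}, drifts $s_j^-$ and $s_j^+$ are available at a cost of about $\eps^j$. Stronger drifts cost more, but they can be reserved for levels that are rarely visited. Balancing the two effects leads to
\begin{align}\label{Gamma}
\Gamma(J)=\kappa\sum_{j=1}^J\Big(\frac1{s_j^-}+\frac1{s_j^+}\Big),\quad\kappa=\frac{\sigma^2}{2}\ln\frac1\eps,
\end{align}
where $\sigma^2=q(1-q)$. Let $J_B=\max\{J:\Gamma(J)\le B\}$.

Unless stated otherwise, $q$ and $\eps$ are now fixed, and $q$ is \emph{irrational and non-Liouville}. This means that $|q-j/k|\ge c_0k^{-\omega}$ for some $c_0,\omega>0$ and all fractions $j/k$, which holds for almost every $q$. The numbers $s_j^\pm$ are nonincreasing and tend to zero. The denominators of $q_j^\pm$ are at most $2j/q$, so $1/s_j^\pm$ is at most polynomial in $j$. Consequently $J_B=O(B)$, and $B$ is at most polynomial in $J_B$. Limits in $B$ are taken after $n\to\infty$.

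\subsection{Lower Bound on the AoI}

\begin{Theorem}\label{thm:low}
For irrational non-Liouville $q$, as $B\to\infty$,
\begin{align}
\delta^*(0,0,B)\ge\eps^{(1+o(1))J_B}.
\end{align}
\end{Theorem}

\begin{Proof}
Fix an integer $K$. Let $D=\lceil(J_B+1)/K\rceil$ and $w_i^\pm=\kappa D/s_{iD}^\pm$ for $1\le i\le K$. By monotonicity,
\begin{align}\label{wide}
\sum_{i=1}^K(w_i^-+w_i^+)\ge\Gamma(KD)>B.
\end{align}
Suppose that some codes have excess age at most $\delta=\eps^{(K+2)D}$. Let $\pi$ be a subsequential limit of the time-averaged law of $S_t$. We show that, for large $B$, the support of $\pi$ is too wide to fit in the battery.

Fix $i$, and write $a/b=q_{iD}^-$, $s=s_{iD}^-$ and $w=w_i^-$. Let $\ell$ be the least multiple of $b$ with $\ell s\ge w$. Then $\ell$ is at most polynomial in $D$, $\ell s\to\infty$, and $\ell s^2=\kappa D+O(1)$. Let $G_t$ be the event that slots $t,\dots,t+\ell-1$ bring at most $\ell(q-2s)$ units. It is independent of $S_t$. The method of types and the quadratic expansion of the binary divergence give
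\begin{align}
\Prob[G_t]\ge\frac{e^{-(1+o(1))2\ell s^2/\sigma^2}}{\ell+1}=\eps^{D+o(D)}.
\end{align}

Cut these $\ell$ slots into windows of length $b$. If each window has at least $a$ updates, at least $\ell(q-s)$ units are spent, and on $G_t$ we get $S_{t+\ell}\le S_t-w$. By Lemma~\ref{lem:viol}, the time-averaged probability that some window has fewer updates is at most $\ell\nu_{iD}$ in the limit. Hence, for every $z$,
\begin{align}\label{rec}
\pi[S\le z-w_i^-]\ge{}&\eps^{D+o(D)}\pi[S\le z]\nonumber\\
&-\eps^{(K+2-i)D-o(D)}.
\end{align}

Start from a median $z^*$ of $\pi$ and apply (\ref{rec}) for $i=K,\dots,1$. By induction, the first term at step $i$ is at least $\eps^{(K+1-i)D+o(D)}$, so it dominates the second. Thus $\pi[S\le z^*-\sum_iw_i^-]>0$.

For the upper tail, use $c/d=q_{iD}^+$, $s=s_{iD}^+$, $w=w_i^+$ and windows of length $d$. Let $G_t$ be the event of at least $\ell(q+2s)$ arrivals. On $G_t$, the level rises by at least $w$ unless some window has more than $c$ updates or the battery overflows. The expected fraction of slots with an overflow is at most $q-\lambda$, so Lemma~\ref{lem:viol} again bounds the exceptions by $\ell\nu_{iD}$. The same induction gives $\pi[S\ge z^*+\sum_iw_i^+]>0$.

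This contradicts (\ref{wide}). Hence $\delta^*(0,0,B)\ge\eps^{(K+2)D}$ for large $B$. Since $(K+2)D=(1+2/K+o(1))J_B$ and $K$ is arbitrary, the theorem follows.
\end{Proof}

\subsection{A Multi-Zone Policy}

The next policy attains this exponent. It does so while carrying nearly the full rate of Theorem~\ref{thm:inf}(b).

\begin{Theorem}\label{thm:up}
Let $q$ be irrational and non-Liouville, and let $0<\eta<1$. There is $B_0$ such that the following holds for all finite $B\ge B_0$ and all $J>q/(1-q)$. If $R+\Delta_a\le(1-\eta)(1-\eps)h_J$, then
\begin{align}\label{up}
\delta^*(R,\Delta_a,B)\le\frac{\eps^J}{(1-\eps)^2}+\eps^{(1-\eta)J_B}.
\end{align}
When $\Delta_a=0$, the same codes achieve $\Delta_m=O(1/B)$, with a constant that depends only on $\eta$.
\end{Theorem}

\begin{Proof}
Fix $K$ with $2/(K+2)<\eta$, and set
\begin{align}
D=\Big\lfloor\frac{J_B}{K+2}\Big\rfloor,\quad L=\Big\lfloor\frac{B}{4(K+2)^2}\Big\rfloor.
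\end{align}
We prove (\ref{up}) with the smaller second term $\eps^{KD-o(D)}$. We may assume $J\le KD$, since otherwise we can use order $KD$, which has $h_{KD}\ge h_J$.

Let $w_i^\pm=\kappa D/s_{iD}^\pm$ for $1\le i\le K$. The summands in (\ref{Gamma}) are nondecreasing and $\Gamma((K+2)D)\le B$, so
\begin{align}\label{fit}
\sum_{i=1}^K(w_i^-+w_i^+)\le\Gamma((K+1)D)\le\frac{K+1}{K+2}B.
\end{align}
In particular $w_K^\pm\le B$. Hence $s_*=\min\{s_{KD}^-,s_{KD}^+\}$ satisfies
\begin{align}\label{Ls}
Ls_*=\Omega(D).
\end{align}

\emph{Policy:} The transmitter is silent for $\lceil n^{1/4}\rceil$ slots. The battery is then full, except on an event of probability $e^{-\Omega(n^{1/4})}$, on which the transmitter stays silent. As before, this phase has no effect in the limit. The accumulator then runs in blocks of $L$ slots. Let $U$ be the running sum of $E_t-r_t$ from that time on. Define thresholds
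\begin{align}
z_K^\pm=L,\qquad z_{i-1}^\pm=z_i^\pm+L+w_i^\pm\quad(1\le i\le K),
\end{align}
and put $z_{-1}^\pm=\infty$, $q_0^-=0$ and $q_0^+=1$. At the start of each block, one of $2K+3$ \emph{modes} is chosen:
\begin{itemize}
\item If $|U|<L$, a message block of order $J$ is sent.
\item If $\pm U\in[z_i^\pm,z_{i-1}^\pm)$ with $0\le i\le K$, the block is a \emph{control block of zone $i$}, with constant rate $q_{iD}^\pm$.
\end{itemize}
All message blocks have the same total rate $P$. Therefore the modes depend only on the arrivals.

Within a block, $U$ moves by at most $L$, and in zone $0$ it cannot move outward. Thus $U\in[-z_0^--L,\,z_0^++L]$ at all times. Let the transmitter start its account with only $\lceil z_0^-+L\rceil$ of its stored units. The account then equals this number plus $U$ plus a rounding term in $[0,1)$. By (\ref{fit}) and the choice of $L$, it stays in $[0,B]$ for large $B$. The true battery level is never below the account, so the policy is feasible.

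\emph{Occupation of the zones:} Let $p_i$ be the supremum over blocks of $\Prob[-U\ge z_i^-]$ at the start of the block. Fix $i\ge1$, and write $s=s_{iD}^-$ and $w=w_i^-$. Suppose $-U\ge z_{i-1}^-$ at the start of some block. Go back to the first block of the current stretch of blocks that start with $-U\ge z_i^-$. At its start, $-U<z_i^-+L$. In the $\ell$ slots since then, all rates were at most $q-s$. Hence $\sum(q-E_t)\ge w+\ell s$ over those slots.

For each fixed $\ell$, these arrivals are independent of the earlier value of $U$. Let $\theta=2s(1-\sqrt s)/\sigma^2$. Since $\ln\E e^{\theta(q-E_t)}=\frac12\sigma^2\theta^2(1+O(\theta))$, we have $\ln\E e^{\theta(q-E_t)}-\theta s\le-s^3$ for small $s$. The union and Chernoff bounds give
\begin{align}
p_{i-1}\le p_i\sum_{\ell\ge0}e^{-\theta w-\ell s^3}\le p_i\,\eps^{D-o(D)}.
\end{align}
The upper side is symmetric. So any given block is in zone $i$ with probability at most $\eps^{(K-i)D-o(D)}$.

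\emph{Age:} The account is bounded, so the linear term in Lemma~\ref{lem:id} has bounded expectation. Consider a window of length $k$. Its rates lie in $[q_j^-,q_j^+]$, where $j$ is the least of $J$ and the numbers $iD$ for the zones $i$ that it meets. Apply Lemma~\ref{lem:acc} if $j\ge1$, and use $g_k\le k$ from (\ref{g}) if $j=0$. This gives
\begin{align}
g_k\le\bar g_{k,J}+\sum_{i=0}^K\frac{k\,\eps^{iD}}{(1-\eps)^2}\,\mathbf 1\{\text{it meets zone }i\}.
\end{align}
The window meets at most $k$ blocks, so $\E g_k\le\bar g_{k,J}+k^2\eps^{KD-o(D)}$. Since $B$ is at most polynomial in $D$, the sum over $k\le B^2$ is at most $\eps^J/(1-\eps)^2+\eps^{KD-o(D)}$.

For $k>B^2$, note that $N_k(t)$ is at least the number of arrivals in the window minus $B$. By (\ref{hinge}),
\begin{align}
\E g_k\le\eps^{-B}(1-q+q\eps)^k+k\eps^{m_k}.
\end{align}
These terms sum to $e^{-\Omega(B^2)}$, which is negligible. This proves the age bound for every choice of arrangements.

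\emph{Rate:} If $U$ has conditional mean increment $\mu$ over a block, then $U^2$ has conditional mean increment $2U\mu+\mu^2+\sigma^2L$. In a message block, $|\mu|\le1$ and $|U|<L$. In a control block, $\mu$ and $U$ have opposite signs and $s_*L\le|\mu|\le L\le|U|$. The mean increment of $U^2$ is therefore at most
\begin{align}
4L-s_*L^2\,\mathbf 1\{\text{control block}\}.
\end{align}
Use $f$ frames of $M$ blocks each, with $M\to\infty$. Since $U$ is bounded, Azuma's inequality shows that, with probability tending to one, the fraction of control blocks in each frame is at most $5/(Ls_*)$. By (\ref{Ls}), this is below $\eta/4$ for large $B$.

Next, $s_J^-\ge s_*$ and $h_J\ge\min\{x,y\}\ge s_*$. By (\ref{I0}) and (\ref{Ls}), uniformly in $J\le KD$,
\begin{align}
I_0=(1-o(1))(1-\eps)Lh_J=\Omega(D).
\end{align}
Draw each codeword as $M$ independent uniform arrangements. An arrangement is skipped if its block is a control block. The policy uses finitely many rational rates, so the phase modulo $1$ takes $Q$ values, with $Q$ independent of $n$.

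The decoder tries all $Q(2K+3)^M$ choices of initial phase and modes for the frame. It accepts a codeword if, for some choice, the information density summed over the message blocks exceeds $M(1-\eta/2)I_0$. The true codeword is accepted with probability tending to one, by Lemma~\ref{lem:block} and Chebyshev's inequality. By Markov's inequality, any other codeword is accepted with probability at most
\begin{align}
Q(2K+3)^Me^{-M(1-\eta/2)I_0}.
\end{align}
So payload rates below $[(1-\eta/2)I_0-\ln(2K+3)]/L$ are reliable. For large $B$, this exceeds $(1-\eta)(1-\eps)h_J$. The payload is shared between the message and the arrivals as in Theorem~\ref{thm:inf}(b).

\emph{Masking:} If only $W$ is sent, $X^n$ depends on $E^n$ only through the modes and the outcome of the silent phase. Hence $I(E^n;Y^n)\le(n/L)\ln(2K+3)+\ln2$.
\end{Proof}

Taking $J=J_B$ in (\ref{up}) and using Theorem~\ref{thm:low}, we obtain the sharp law for the age lost to the battery:
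\begin{align}
\delta^*(0,0,B)=\eps^{(1+o(1))J_B}.
\end{align}

\subsection{Trade-off among Age, Rate and Battery Size}

Let $\rho=R+\Delta_a>0$ and $J(\rho)=\max\{J:h_J\ge\rho\}$. We also allow $B=\infty$, with $J_\infty=\infty$.

\begin{Theorem}\label{thm:joint}
Fix $q$ and $\eps$, write $\delta^*=\delta^*(R,\Delta_a,B)$, and let $\rho\to0$ and $B\to\infty$ in any manner.

(a) If $q$ is irrational and non-Liouville, then for each fixed $0<\eta<1$,
\begin{align}
\log_\eps\delta^*&\le(1+o(1))\min\{J((1-\eta)\rho),J_B\},\label{j1}\\
\log_\eps\delta^*&\ge(1-o(1))\min\big\{J\big(\tfrac{1+\eta}{1-\eps}\rho\big),J_B\big\}.\label{j2}
\end{align}

(b) If $q$ is badly approximable, i.e., $|kq-j|\ge c_0/k$ for some $c_0>0$ and all fractions $j/k$, then
\begin{align}
\ln(1/\delta^*)=\Theta\big(\min\{1/\rho,B^{1/3}\}\big).
\end{align}
For almost every $q$, $\ln(1/\delta^*)=\min\{1/\rho,B^{1/3}\}^{1+o(1)}$.

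(c) If $q$ is rational, then $\delta^*=\Omega\big(\rho/\ln(1/\rho)+1/B\big)$.
\end{Theorem}

\begin{Proof}
(a) Take $J=J((1-\eta)\rho)+1$ in (\ref{conv}). Then $4\Phi(\nu_J,1)\ge\eta\rho$, so $\nu_J\ge\rho^2$ for small $\rho$. Hence $\delta^*\ge(1-\eps)^2\rho^2\eps^{J-1}$. Since $\rho>h_J\ge\min\{s_J^-,s_J^+\}$, we have $\ln(1/\rho)=O(\ln J)$. Together with Theorem~\ref{thm:low}, this gives (\ref{j1}). For (\ref{j2}), take $J=J(\frac{1+\eta}{1-\eps}\rho)$. Apply Theorem~\ref{thm:up} with an arbitrarily small parameter in place of $\eta$, or Theorem~\ref{thm:inf}(b) if $B=\infty$.

(b) We have $x\ge c_0/b$, $y\ge c_0/d$ and $dx+by=1$, so $b/d$ is bounded above and below. Since $J<b+d\le4J/q$, both $b$ and $d$ are $\Theta(J)$. Hence $x$, $y$ and $h_J$ are $\Theta(1/J)$, $s_J^\pm=\Theta(J^{-2})$, and $\Gamma(J)=\Theta(J^3)$. Now apply (a). Almost every $q$ satisfies $\min_j|kq-j|\ge k^{-1-o(1)}$ \cite[Ch.~XI]{hardy}. The same estimates then hold up to factors $J^{o(1)}$.

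(c) Let $q=a/b$ in lowest terms and take $J=a$. Then $h_J=0$, and (\ref{conv}) gives $\delta^*=\Omega(\rho/\ln(1/\rho))$. For finite $B$, consider $B^2$ consecutive windows of length $b$. They contain at most $B+V$ updates, where $V$ is binomial with parameters $bB^2$ and $q$. Their shortfalls $(a-N_b)^+$ thus sum to at least $(aB^2-V-B)^+$, which has mean $\Omega(B)$ by the central limit theorem. Averaging over the starting slot and using Lemma~\ref{lem:viol} gives $B^2\nu_J=\Omega(B)$.
\end{Proof}

\section{Numerical Results}

Table~\ref{tab} evaluates our formulas for $\eps=0.1$ and the badly approximable rate $q=(3-\sqrt5)/2\approx0.382$. Rates in this section are in bits per slot. With an infinite battery, Theorem~\ref{thm:inf}(b) achieves every sum rate below $0.9h_J$ at any excess age above $\eps^J/(1-\eps)^2$. The last column is the asymptotic battery scale (\ref{Gamma}) and is not a guarantee at finite $B$.

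\begin{table}[t]
\centering
\caption{The staircase for $q=(3-\sqrt5)/2$ and $\eps=0.1$.}
\label{tab}
\begin{tabular}{c|c|c|c|c}
$J$ & $q_J^-,\ q_J^+$ & $h_J$ & $\eps^J/(1-\eps)^2$ & $\Gamma(J)$\\ \hline
1 & $1/3,\ 1/2$ & 0.366 & $1.23\times10^{-1}$ & 8\\
2 & $1/3,\ 2/5$ & 0.226 & $1.23\times10^{-2}$ & 29\\
4 & $3/8,\ 2/5$ & 0.140 & $1.23\times10^{-4}$ & 137\\
7 & $3/8,\ 5/13$ & 0.087 & $1.23\times10^{-7}$ & 562\\
12 & $8/21,\ 5/13$ & 0.053 & $1.23\times10^{-12}$ & 2415
\end{tabular}
\end{table}

At excess age $1.3\times10^{-7}$, the best sum rate for this $q$ lies between $0.077$ and $0.142$, where the upper bound is (\ref{conv}) with $J=3$. For the nearby rate $q=2/5$, and the same excess over its own minimum age, (\ref{conv}) with $J=2$ gives less than $1.4\times10^{-4}$. The two differ by a factor of more than $500$.

This effect does not depend on infinitely many digits of $q$. For each $J$, the function $h_J$ is continuous in $q$ and vanishes exactly at the fractions with numerator at most $J$. A given age tolerance thus distinguishes only fractions of limited complexity.

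\section{Conclusion}

We studied the cost in average AoI of messages, state amplification and finite storage on a slotted erasure link without feedback. Near the minimum age, all three are controlled by the Farey neighbors of the harvesting rate. We obtained the exact infinite battery staircase in the limit of rare erasures, the sharp finite battery exponent for irrational non-Liouville rates, and a single policy that attains this exponent while carrying information. We have not closed the factor $1-\eps$ in the rate for fixed $\eps$, and we do not claim that the $O(1/B)$ leakage of Theorem~\ref{thm:up} is optimal.

\end{document}
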